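\documentclass[parskip=full]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\V{\mathscr{V}}
\newcommand\F{\mathcal{F}}
\newcommand\Mf{\mathcal{M}_f}
\newcommand\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Path Variation Bounds for Deep ReLU Networks via Data Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical behavior of a linear model depends jointly on the size of its weights and the moments of its inputs. For deep positive homogeneous networks, Theisen et al.\ combined the two in the \emph{$q$-path variation} and gave a multi-class margin bound of order $n^{-1/2}$ for $1\le q\le 2$. We find the optimal form of this bound for every $1<q<\infty$. For $1<q<2$, the gap between test error and training margin loss shrinks as the power $1/q-1/2$ of the error, and the sum of the variations of the outputs is replaced by their $\ell_r$ norm, with $r=2q/(3q-2)$. Networks with zero margin loss therefore generalize at rate $n^{-q/(3q-2)}$. For $q\ge2$ the rate is $n^{-1/q}$. The bounds contain no width and no logarithm of the sample size or of the number of classes. We prove lower bounds that match up to constants depending on $q$ when the input dimension $d$ is polynomially large and the depth is $O(\log d)$. The main tool is an extension of Maurey's $L_p$ entropy bound to deep networks, obtained by sampling data points in place of paths.
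\end{abstract}

\section{Introduction}

Consider linear predictors with $\|w\|_1\le1$ on $d$ inputs, each of unit $L_p$ norm, where $2\le p<\infty$. Maurey's sampling argument \cite{Pisier} covers this class in $L_p$, at radius $\epsilon$, with $\exp(O(p\log(2d)/\epsilon^2))$ functions. Higher moments thus give covers in stronger norms, and such covers misplace the margins of fewer points.

For deep networks, the analogue of $\|w\|_1$ is the path norm \cite{NTS,BK18}. Theisen, Klusowski, Wang, Keskar, Xiong and Socher \cite{Theisen} weight each path by the $L_p$ norm of the input at which it starts. They call the total the $q$-path variation $\V_q$, where $1/p+1/q=1$. For networks with $L$ layers and $1\le q\le2$, their margin bound is of order $\V_q\zeta_qL\sqrt{L+\log d}/(\gamma\sqrt n)$, where $\zeta_q$ is an effective square-root width. Their covers are in $L_2$ for every $q$, so moments beyond the second do not affect the rate. Peeling arguments \cite{GRS,BK19,Gonon} avoid the factor $\zeta_qL$, but they also give the rate $n^{-1/2}$.

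We show that each $q$ has its own rate, and we identify it. For example, if the inputs have four moments, the test error of networks with zero margin loss decays as $n^{-2/3}$, and this exponent cannot be improved. The reason is that Maurey's $L_p$ bound remains true for networks of arbitrary width, with $L+\log d$ in place of $\log d$.

Our proof uses the probabilistic method, but it never sparsifies a network. We sparsify the \emph{linear functionals} that act on networks, by sampling a few data points, and return to the networks by a duality argument from \cite{BPST}.

\subsubsection*{Organization and our contributions}
\begin{itemize}
\item Section 2 fixes notation and recalls the earlier bounds. We also explain why the input weights must involve both population and empirical moments.
\item Section 3 introduces the sampling scheme and gives $L_p$ metric entropy bounds for scalar networks and for multi-class margins.
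\item Section 4 contains the main result, Theorem \ref{thm:main}, together with matching lower bounds and a comparison to the literature.
\item Section 5 describes the limitations of our results. The longer proofs are in the Appendix.
\end{itemize}

\section{Setup and Background}

We follow the setting of \cite{Theisen}. A network is a map
\[
f(x;W)=W_L\phi(W_{L-1}\phi(\cdots\phi(W_1x)))
\]
from $\R^d$ to $\R^k$, with hidden layers of any widths. The activation $\phi$ is fixed, positive homogeneous and 1-Lipschitz, as the ReLU is. The training set $S$ consists of $n$ independent draws $(x^i,y^i)$ from a distribution on $\R^d\times\{1,\dots,k\}$, where $k\ge2$. With $\mathcal M(v,y)=v_y-\max_{c\ne y}v_c$, the test error and the empirical margin loss are
\[
\ell(f)=\P\big(\mathcal M(f(x),y)\le0\big),\qquad
\hat\ell_\gamma(f)=\frac1n\sum_{i=1}^n\one\big\{\mathcal M(f(x^i),y^i)\le\gamma\big\}.
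\]
Both depend only on the positive part of the margin, which we denote by $\Mf$. If $v_{(2)}$ is the second largest entry of $v$, counted with multiplicity, then
\begin{equation}\label{eq:margin}
\Mf(x,y)=\big(f_y(x)-f(x)_{(2)}\big)_+.
\end{equation}

For $1<q<\infty$ we put
\[
p=\frac q{q-1},\qquad \theta=\max\Big\{\frac1q-\frac12,\,0\Big\},\qquad r=\frac1{1-\theta},\qquad \Lambda=L+\log d.
\]
For $q\le2$ we have $\theta=\frac12-\frac1p$ and $\frac1r=\frac12+\frac1p$. For $q\ge2$ we have $r=1$. In both cases $r\le p$. The symbol $C$ denotes universal constants and $C_q$ constants depending only on $q$; their values may change between lines. The $\sigma_i$ are independent uniform signs.

\subsection{Path variations}
Let $\Pi=|W_L|\cdots|W_1|$, with absolute values taken entrywise. Induction over the layers gives
\begin{equation}\label{eq:lip}
|f_c(x)-f_c(x')|\le\sum_j\Pi_{cj}|x_j-x'_j|,\qquad f(ax)=af(x)\quad(a\ge0).
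\end{equation}

\begin{definition}\label{def:var}
Given input weights $w_1,\dots,w_d\ge0$, the variation of output $c$ is $V_c=\sum_j\Pi_{cj}w_j$. We set
\[
\V_q=\sum_cV_c,\qquad \V_{q,r}=\Big(\sum_cV_c^r\Big)^{1/r}\le\V_q.
\]
Unless stated otherwise, we assume $\E|x_j|^p<\infty$ and use the weights
\begin{equation}\label{eq:weights}
w_j=\Big(\frac12\E|x_j|^p+\frac1{2n}\sum_{i=1}^n|x^i_j|^p\Big)^{1/p}.
\end{equation}
\end{definition}

The vector $\pi=(V_c/\V_q)_c$ is the output marginal of the path distribution. In terms of its R\'enyi entropy of order $r$, we have $\V_{q,r}=\V_q\,e^{-\theta H_r(\pi)}$. When the $k$ outputs have equal variation, $\V_{q,r}=k^{-\theta}\V_q$.

\begin{remark}[Choice of weights]\label{rem:weights}
The weights in \cite{Theisen} use only the empirical moment. With those weights, a bound of the kind studied here cannot hold uniformly over networks, because inputs that vanish on $S$ can be used at no cost. The population moment alone also fails. Appendix \ref{app:weights} gives both counterexamples. When the two moments are comparable, our $\V_q$ is comparable to theirs.
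\end{remark}

\subsection{Earlier bounds}
For $1\le q\le2$, the generalization theorem of \cite{Theisen} is the estimate
\begin{equation}\label{eq:old}
\ell(f)-\hat\ell_\gamma(f)\le\widetilde{\mathcal O}\Big(\frac{\V_q\zeta_qL}{\gamma}\sqrt{\frac\Lambda n}+\sqrt{\frac{\log(1/\delta)}n}\Big),
\end{equation}
where the path complexity $\zeta_q\ge1$ can grow as the square root of the width.

Let $\F$ be the class of single output, $L$-layer networks with $\sum_j\Pi_{1j}\le1$. It is closed under multiplication by scalars in $[-1,1]$. Apart from \eqref{eq:lip}, the only property of deep networks that we use is the following peeling bound, whose proof is recalled in Appendix \ref{app:peel}.

\begin{lemma}[\cite{GRS,BK19}]\label{lem:peel}
For any $x^1,\dots,x^m\in\R^d$, the variable $Z=\sup_{f\in\F}\sum_i\sigma_if(x^i)$ satisfies
\[
\E Z^2\le4\Lambda\max_j\sum_i(x^i_j)^2.
\]
\end{lemma}

\section{Data Sampling and Metric Entropy}

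In this section $1<q\le2$, so that $p\ge2$. We fix a finitely supported probability measure $\mu$, write $\|\cdot\|_p$ for the norm of $L_p(\mu)$, and assume that $\|x_j\|_p\le1$ for all $j$. The number of $L_p(\mu)$ balls of radius $\epsilon$ needed to cover a class $\mathcal G$ is denoted $\mathcal N_p(\epsilon,\mathcal G,\mu)$.

\subsection{Sampling linear functionals}
A function $b$ with $\|b\|_q\le1$ acts on networks by $f\mapsto\int bf\,d\mu$. We compare such functions in the seminorm
\[
\|b\|_*=\sup_{f\in\F}\Big|\int bf\,d\mu\Big|.
\]
We would like to approximate this functional by an average over a few random points. The sampling distribution must keep the variance of every input small. It must also be close to a member of a small list of reference distributions, since otherwise there are too many possible samples. Both requirements can be met with an envelope built from a few inputs.

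\begin{lemma}\label{lem:env}
Let $\|b\|_q\le1$ and let $M\ge1$ be an integer. There is a list $J$ of fewer than $M$ indices, with repetitions allowed, such that $G_J=(\sum_{j\in J}x_j^2)^{1/2}$ satisfies, with the convention $0/0=0$,
\[
\max_{1\le j\le d}\int|b|\,\frac{x_j^2}{2G_J+|x_j|}\,d\mu\le\frac1{\sqrt M}.
\]
\end{lemma}
\begin{proof}
Let $\Phi(J)=\int|b|G_J\,d\mu$. H\"older's inequality and the triangle inequality in $L_{p/2}$ give $\Phi(J)\le\|G_J\|_p\le\sqrt{|J|}$. Also $\sqrt{G^2+x^2}-G\ge x^2/(2G+|x|)$. If the lemma failed, we could start from the empty list and append $M$ indices, each increasing $\Phi$ by more than $M^{-1/2}$. The resulting list would have $\Phi(J)>\sqrt M$, a contradiction.
\end{proof}

Sampling points with probability proportional to $|b|G_J$ leads to the following bound.

\begin{theorem}\label{thm:dual}
For every integer $M\ge1$, the unit ball of $L_q(\mu)$ can be partitioned into at most $e^{5p\Lambda M}$ sets of $\|\cdot\|_*$-diameter at most $100/\sqrt M$.
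\end{theorem}
\begin{proof}
See Appendix \ref{app:dual}.
\end{proof}

\subsection{Entropy bounds for deep networks}
By the uniform convexity of $L_p$, a partition of the functionals induces a partition of the networks.

\begin{theorem}\label{thm:entropy}
For every $\epsilon>0$, we have $\log\mathcal N_p(\epsilon,\F,\mu)\le C_q\Lambda/\epsilon^2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}

With several outputs, we divide the permitted error among them. The best division produces the exponent $r$.

\begin{corollary}\label{cor:entropy}
Let $\mu$ be any finitely supported probability measure on $\R^d\times\{1,\dots,k\}$, and compute variations with the weights $w_j=\|x_j\|_p$. For all $B,\epsilon>0$,
\[
\log\mathcal N_p\big(\epsilon,\{\Mf:\V_{q,r}\le B\},\mu\big)\le\frac{C_q\Lambda B^2}{\epsilon^2}.
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:margin}.
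\end{proof}

\subsection{Comparison to existing techniques}
For $L=1$, Theorem \ref{thm:entropy} is Maurey's bound \cite{Pisier}, with a worse dependence on $p$. For $p=2$, it follows from Gaussian peeling and Sudakov minoration; see \cite{BK19}. Path sampling \cite{BK18,Theisen} gives an $L_2$ bound with the additional factor $\zeta_q^2L^2$. It also produces sparse approximants, which our method does not. The new case is that of deep networks with $p>2$.

Several ingredients come from Banach space theory. The passage from Theorem \ref{thm:dual} to Theorem \ref{thm:entropy} follows Bourgain, Pajor, Szarek and Tomczak-Jaegermann \cite{BPST}. Dual forms of Maurey's bound go back to Carl \cite{Carl}. Counting disjoint events under a reference measure is the idea behind the usual proof of the dual Sudakov inequality \cite{LT}, and square-function changes of density appear in Maurey's factorization theory \cite{Maurey}. The feature of Lemma \ref{lem:env} that matters here is that its change of density involves fewer than $M$ inputs. Naming it costs no more than naming the sample.

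\section{Implications for Generalization}

Take $\gamma=1$ and $q<2$. By Corollary \ref{cor:entropy} and Markov's inequality, a family with log-cardinality of order $B^2\Lambda t^{-2/p}$ locates the margin of any network outside a set of mass $t$. The sampling error of that many sets of mass $t$ is of order $Bt^\theta\sqrt{\Lambda/n}$. These errors are summable over dyadic values of $t$, and so we chain over the mass of the exceptional set. This avoids the logarithm in Dudley's integral.

\begin{theorem}\label{thm:main}
Fix $1<q<\infty$, a depth $L$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, the following holds for all $L$-layer networks $f$ and all $\gamma>0$, where $u=\max\{1,\V_{q,r}/\gamma\}$.
\begin{enumerate}
\item[(a)] If $1<q<2$, then
\[
\ell(f)-\hat\ell_\gamma(f)\le C_q\left(u\,\ell(f)^{\frac1q-\frac12}\sqrt{\frac{L+\log d}n}+\sqrt{\frac{\ell(f)\log(e/\delta)}n}\right).
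\]
\item[(b)] If $q\ge2$, then
\[
\ell(f)-\hat\ell_\gamma(f)\le C\left(u\Big(\frac{L+\log d}n\Big)^{1/q}+\sqrt{\frac{\log(e/\delta)}n}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (a) is the main contribution. Part (b) follows from Lemma \ref{lem:peel} by truncation and contraction, and completes the range of $q$. The right side of (a) can also be written in terms of the training loss.

\begin{corollary}\label{cor:main}
On the event of Theorem \ref{thm:main}(a), the gap $\ell(f)-\hat\ell_\gamma(f)$ is at most
\[
C_q\left(u\,\hat\ell_\gamma(f)^{\frac1q-\frac12}\sqrt{\frac\Lambda n}+\Big(\frac{u^2\Lambda}n\Big)^{\frac q{3q-2}}+\sqrt{\frac{\hat\ell_\gamma(f)\log(e/\delta)}n}+\frac{\log(e/\delta)}n\right).
\]
\end{corollary}
\begin{proof}
Part (a) has the form $\ell\le\hat\ell+a\ell^\theta+b\sqrt\ell$. One of the three terms is at least $\ell/3$, so $\ell\le9(\hat\ell+a^r+b^2)$. Substitute this on the right side, and use $ab^{2\theta}\le a^r+b^2$ and $ba^{r/2}\le a^r+b^2$. Finally, $r/2=q/(3q-2)$.
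\end{proof}

If $\sum_j|x_j|^p\le R^p$ almost surely, H\"older's inequality gives $\V_{q,r}\le R\,\big(\sum_c(\sum_j\Pi_{cj}^q)^{r/q}\big)^{1/r}$. We thus also obtain bounds in terms of a norm of the product $\prod|W_\ell|$, with the $(q,r)$ norm in place of the $(q,1)$ norm of \cite{Theisen}.

The next theorem shows that these bounds are attained, for prescribed values of the error and of the individual output variations.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_0>0$ such that the following holds for the ReLU activation, every $L\ge1$ and every $n\ge2$.
\begin{enumerate}
\item[(a)] Let $1<q\le2$, $0<t\le\frac12$ and $U_2,\dots,U_k\ge C_0$. Put $U=(\sum_cU_c^r)^{1/r}$, let $d\ge(U/t)^{16}$, and put $\Delta=c_0Ut^\theta\sqrt{\log(d)/n}$. There is a distribution for which, with probability at least $2^{-10}$, some $L$-layer network has $V_1=2$, $V_c\le U_c$ for $c\ge2$, and
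\[
\ell(f)\le t,\qquad \ell(f)-\hat\ell_1(f)\ge\min\{t,\Delta\}/64.
\]
If $t\le\Delta$, this network also has $\hat\ell_1(f)=0$.
\item[(b)] In the setting of (a), suppose that $t\le\Delta$. Every learning algorithm has expected error at least $t/30$ on some distribution that is classified with margin $2$ by a fixed $L$-layer network with $V_1=2$ and $\E V_c^p\le U_c^p$ for $c\ge2$.
\item[(c)] Let $2<q<\infty$, $k=2$, $U\ge C_0$ and $d\ge(17n)^2$. There is a distribution for which, with probability at least $2^{-10}$, some $L$-layer network has $\V_q\le U+2$, $\hat\ell_1(f)=0$ and
\[
\ell(f)\ge c_0\min\big\{1,\,U(\log(d)/n)^{1/q}\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The condition $t\le\Delta$ is equivalent to $t\le(c_0^2U^2\log(d)/n)^{q/(3q-2)}$. Hence, for $L=O(\log d)$ and $d$ as above, the capacity terms of Theorem \ref{thm:main} and Corollary \ref{cor:main} are optimal up to $C_q$. By (b), no other learning method has a better worst-case rate in the separable case.

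\subsection{Comparison to Existing Generalization Bounds}
For $1<q<2$, Theorem \ref{thm:main} improves \eqref{eq:old} in three ways, with the weights understood as in Remark \ref{rem:weights}. It gains the factor $\ell(f)^\theta$, which changes the rate in $n$. It gains the factor $e^{-\theta H_r(\pi)}$, which changes the power of $k$. It also removes $\zeta_qL$ and the hidden logarithms. For instance, take $q=4/3$, $\gamma=1$, zero margin loss, and $k$ outputs of variation $V\ge1$ each. At fixed confidence, the bound \eqref{eq:old} and ours are respectively
\[
\widetilde{\mathcal O}\Big(\zeta_qL\,k\Big(\frac{V^2\Lambda}n\Big)^{1/2}\Big)
\qquad\text{and}\qquad
\mathcal O\Big(k\Big(\frac{V^2\Lambda}n\Big)^{2/3}\Big).
\]

The third improvement is already available from peeling. Barron and Klusowski \cite{BK19} obtain $\V_1\sqrt{\Lambda/n}$ for one output, where $\V_1$ is the path norm for inputs in $[-1,1]^d$. Gonon et al.\ \cite{Gonon} extend this to several outputs, skip connections and pooling, and Nakhleh and Nowak \cite{NN} treat other activations. These are bounds of order $n^{-1/2}$, and that of \cite{Gonon} sums the variations of the outputs. The first two improvements therefore remain gains over this line of work.

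Fast margin rates for general classes appear in \cite{SST,CMS}, and improved dependence on the number of classes in \cite{FR,Ledent}. These results are usually applied through $L_\infty$ covers or worst-case Rademacher complexities. For path-norm classes, the standard estimates of those quantities involve the largest values of the inputs, which may far exceed their moments. For bounded inputs they give rates of $n^{-1}$ up to logarithms. Sharp logarithms are known for voting classifiers \cite{LS,Hogsgaard}, which are linear in bounded features.

We claim nothing new at the endpoint $q=1$, though our bounds apply to bounded inputs for every $q>1$. The lower bound of \cite{GKL} shows that a logarithm of the sample size is necessary at that endpoint, so $C_q$ must diverge as $q\downarrow1$. By Theorem \ref{thm:main}, no such logarithm is needed at any other $q$.

\section{Conclusions and Future Directions}

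We have determined how the margin bound for the $q$-path variation depends on the sample size, the margin, the error level and the variations of the outputs. The results have the following limitations.

\textbf{Depth and dimension.} We keep the factor $L+\log d$ of \cite{GRS,BK19}, whereas our lower bounds contain only $\log d$. Depth enters solely through Lemma \ref{lem:peel}, and any $\Lambda\ge1+\log d$ for which that lemma holds may be substituted. The lower bounds also require $d$ to be polynomially large. Faster rates may hold in low dimension.

\textbf{Dependence on $q$.} Theorem \ref{thm:dual} is linear in $p$, but the duality step loses a factor exponential in $p$. The constant in Theorem \ref{thm:main}(a) produced by our chaining also diverges as $q\uparrow2$. We have not optimized either constant.

\textbf{Max pooling.} Average pooling is linear and is covered by our setting. We have not treated max pooling, which would require the corresponding versions of \eqref{eq:lip} and Lemma \ref{lem:peel}.

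\appendix
\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:dual}}\label{app:dual}
Assign to each $b$ a list $J$ as in Lemma \ref{lem:env}. There are at most $(d+1)^M$ lists. Fix one, and consider only the functions $b$ assigned to it. Define
\[
s=G_J/\sqrt M,\qquad \bar x_j=x_j\one\{|x_j|\le G_J\},\qquad \xi=\bar x/s.
\]
Where $s=0$ we have $\bar x=0$, and we set $\xi=0$. Then $\|s\|_p\le1$ and $|\xi_j|\le\sqrt M$. The fraction in Lemma \ref{lem:env} is at least $|x_j|/3$ when $|x_j|>G_J$, and at least $x_j^2/(3G_J)$ otherwise. Hence, for all $j$,
\begin{equation}\label{eq:trunc}
\int|b|\,|x_j-\bar x_j|\,d\mu\le\frac3{\sqrt M},\qquad \int|b|\,s\,\xi_j^2\,d\mu\le3.
\end{equation}

\emph{Sampling.} Let $\Omega$ consist of a symbol $\bot$ and the pairs $(x,\varsigma)$ with $x$ in the support of $\mu$, $s(x)>0$ and $\varsigma=\pm1$. Let $Q_b$ give mass $|b(x)|s(x)\mu(x)$ to $(x,\operatorname{sign}b(x))$ and the remaining mass to $\bot$. This is a probability measure because $\int|b|s\,d\mu\le1$. Set $\psi_f(x,\varsigma)=\varsigma f(\xi(x))$ and $\psi_f(\bot)=0$. The functions $\psi_f$ depend on $J$ but not on $b$. By homogeneity, $\E_{Q_b}\psi_f=\int bf(\bar x)\,d\mu$. By \eqref{eq:lip} and \eqref{eq:trunc}, this is within $3/\sqrt M$ of $\int bf\,d\mu$ for every $f\in\F$.

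Draw $m=\lceil\Lambda M\rceil$ independent points $\omega_i$ from $Q_b$. Let $\xi^i$ be the corresponding values of $\xi$, with $\xi^i=0$ at $\bot$. Each $(\xi^i_j)^2$ lies in $[0,M]$ and has mean at most $3$. Since $e^z\le1+2z$ on $[0,1]$, we get $\E\exp((\xi^i_j)^2/M)\le e^{6/M}$. Jensen's inequality then gives
\[
\E\max_j\sum_i(\xi^i_j)^2\le M\log\big(de^{6m/M}\big)\le7m.
\]
By symmetrization and Lemma \ref{lem:peel},
\[
\E\sup_{f\in\F}\Big|\frac1m\sum_i\psi_f(\omega_i)-\E_{Q_b}\psi_f\Big|\le\frac2m\sqrt{28\Lambda m}\le\frac{11}{\sqrt M}.
\]
Markov's inequality now shows that $Q_b^m(\Omega_b)\ge1/2$, where
\[
\Omega_b=\Big\{\omega\in\Omega^m:\ \sup_{f\in\F}\Big|\frac1m\sum_i\psi_f(\omega_i)-\int bf\,d\mu\Big|\le\frac{25}{\sqrt M}\Big\}.
\]

\emph{Counting.} Let the reference measure $Q$ give mass $s(x)^p\mu(x)/4$ to each pair $(x,\pm1)$. It gives the remaining mass, which is at least $1/2$, to $\bot$. Since $p(q-1)=q$,
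\[
\E_Q\Big(\frac{dQ_b}{dQ}\Big)^q\le4^{q-1}\int|b|^q\,d\mu+2^{q-1}\le4^q.
\]
H\"older's inequality on $\Omega^m$ gives $1/2\le4^mQ^m(\Omega_b)^{1/p}$, and so $Q^m(\Omega_b)\ge8^{-pm}$.

If $\|b-b'\|_*>50/\sqrt M$, then $\Omega_b$ and $\Omega_{b'}$ are disjoint. A maximal family with this separation therefore has at most $8^{pm}$ members. Assigning each $b$ to a nearest member gives parts of diameter at most $100/\sqrt M$. Over all lists, the number of parts is at most $(d+1)^M8^{pm}\le e^{5p\Lambda M}$. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}
By \eqref{eq:lip}, every $f\in\F$ has $\|f\|_p\le1$, so we may assume $\epsilon<1$. Let $N_i$ be the least number of sets of $L_p$-diameter at most $2^{1-i}$ that partition $\F$. Then $N_0=1$.

Let $T\subseteq\F$ have diameter at most $\rho=2^{1-i}$, and fix $g\in T$. For $f\in T$ put $e_f=(f-g)/\rho$ and $b_f=|e_f|^{p-1}\operatorname{sign}(e_f)$. Then $\|b_f\|_q\le1$. For $p\ge2$ and real $a,a'$, we have the elementary inequality
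\[
2^{2-p}|a-a'|^p\le\big(|a|^{p-1}\operatorname{sign}a-|a'|^{p-1}\operatorname{sign}a'\big)(a-a').
\]
Integrating it gives, for $f,f'\in T$,
\[
2^{2-p}\,\frac{\|f-f'\|_p^p}{\rho^p}\le\frac1\rho\int(b_f-b_{f'})(f-f')\,d\mu\le\frac2\rho\,\|b_f-b_{f'}\|_*.
\]
Thus $\|b_f-b_{f'}\|_*\le4^{-p}\rho$ implies $\|f-f'\|_p\le\rho/2$.

Apply Theorem \ref{thm:dual} with $M=\lceil10^416^p/\rho^2\rceil$, and split $T$ according to the part that contains $b_f$. This yields $\log N_{i+1}\le\log N_i+C_q\Lambda4^i$. Summing, we get $\log N_i\le C_q\Lambda4^i$. Now take the least $i$ with $2^{1-i}\le\epsilon$. \qed

\subsection{Proof of Corollary \ref{cor:entropy}}\label{app:margin}
Replace $x_j$ by $x_j/w_j$, or by $0$ if $w_j=0$, and multiply column $j$ of $W_1$ by $w_j$. The network is unchanged on the support of $\mu$. We may therefore assume that $\|x_j\|_p\le1$ and $f_c\in V_c\F$. By scaling, we may also assume $B=1$.

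For each integer $m\ge1$, Theorem \ref{thm:entropy} provides an $m^{-1/2}$-cover $\mathcal G_m$ of $\F$ with $\log|\mathcal G_m|\le C_q\Lambda m$. Put $v_m=(2m\epsilon^2)^{1/r}$. Given $f$, let $m_c=\lfloor V_c^r/\epsilon^2\rfloor$, so that $\sum_cm_c\le N:=\lfloor\epsilon^{-2}\rfloor$. We approximate each output as follows, using $p/r=p/2+1$.

If $m_c=0$, take $g_c=0$. Then $\|f_c-g_c\|_p^p\le V_c^r(V_c^r)^{p/2}\le\epsilon^pV_c^r$. If $m_c=m\ge1$, then $V_c\le v_m$, and some $g_c\in v_m\mathcal G_m$ satisfies
\begin{equation}\label{eq:alloc}
\|f_c-g_c\|_p^p\le v_m^pm^{-p/2}=2^{p/2+1}\epsilon^p\cdot m\epsilon^2\le(2\epsilon)^pV_c^r.
\end{equation}
Hence $\sum_c\|f_c-g_c\|_p^p\le(2\epsilon)^p$. We now cover the two terms of \eqref{eq:margin} separately.

\emph{The second largest output.} The map $v\mapsto v_{(2)}$ is 1-Lipschitz in the maximum norm, so $\|f_{(2)}-g_{(2)}\|_p\le2\epsilon$. It is also symmetric. Thus $g_{(2)}$ is determined by the sequence of pairs $(m_c,g_c)$ with $m_c\ge1$, without their labels $c$. There are $2^N$ sequences of positive integers with sum at most $N$, so there are at most $2^Ne^{C_q\Lambda N}$ possible functions $g_{(2)}$.

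\emph{The output at the true label.} Here the labels must be recorded. Let
\[
\alpha_c=\max_j\int_{\{y=c\}}|x_j|^p\,d\mu,\qquad\text{so that}\qquad\sum_c\alpha_c\le d.
\]
By \eqref{eq:lip} and Minkowski's inequality, $\int_{\{y=c\}}|f_c|^p\,d\mu\le V_c^p\alpha_c$. Whenever $m_c=m\ge1$ and $\alpha_c\le m^{-p/2}$, replace $g_c$ by $0$. The bound \eqref{eq:alloc} still holds for the integral over $\{y=c\}$, so $\|f_y(x)-g_y(x)\|_p\le2\epsilon$. Each remaining label with $m_c=m$ belongs to the fixed set $\{c:\alpha_c>m^{-p/2}\}$, which has at most $dm^{p/2}\le e^{C_q\Lambda m}$ elements. The number of possible functions $g_y(x)$ is therefore again at most $2^Ne^{C_q\Lambda N}$.

By \eqref{eq:margin}, the two families together give a $4\epsilon$-cover of log-cardinality at most $C_q\Lambda/\epsilon^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We first work at margin $1$ with fixed parameters $B\ge1$, $t\in(0,1]$ and $\delta'\in(0,1)$. For $q\ge2$ we take $t=1$. Define
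\[
\Delta_0=\sqrt{\frac{t\log(e/\delta')}n}+
\begin{cases}Bt^\theta\sqrt{\Lambda/n},&q<2,\\ B(\Lambda/n)^{1/q},&q\ge2.\end{cases}
\]
Let $\Delta=K\Delta_0$, where $K\ge2$ is a large constant, depending only on $q$ for $q<2$ and universal for $q\ge2$. We will show that
\begin{equation}\label{eq:fixed}
\P\big(\exists f:\ \V_{q,r}\le B,\ \ell(f)\le t,\ \ell(f)-\hat\ell_1(f)>2\Delta\big)\le\delta'.
\end{equation}
We may assume $\Delta\le t$, since otherwise the event is empty.

\emph{Step 1: a second sample.} As in \cite{Bartlett}, let $S'$ be an independent copy of $S$. Write $P_n$ and $P_n'$ for the two empirical measures, and put $\mu=(P_n+P_n')/2$ and $D=P_n'-P_n$. Let a tilde denote variations computed with the weights $\tilde w_j=\|x_j\|_{L_p(\mu)}$.

Fix $S$ in the event of \eqref{eq:fixed}, together with a network $f$ witnessing it. By \eqref{eq:weights}, $\E_{S'}\tilde w_j^p=w_j^p$. Minkowski's inequality gives $\E_{S'}\widetilde V_c^p\le V_c^p$. Since $r\le p$, it follows that $\E_{S'}\widetilde\V_{q,r}^r\le B^r$. So $\widetilde\V_{q,r}\le4B$ with probability at least $3/4$. By Chebyshev's inequality, $P_n'(\Mf=0)\ge\ell(f)-\Delta$ with probability at least $1-t/(n\Delta^2)\ge3/4$. It therefore suffices to prove
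\begin{equation}\label{eq:ghost}
\P\big(\exists f:\ \widetilde\V_{q,r}\le4B,\ \hat\ell_1(f)\le t,\ P_n'(\Mf=0)-\hat\ell_1(f)>\Delta\big)\le\delta'/2.
\end{equation}
Exchange the $i$th points of $S$ and $S'$ with probability $1/2$, independently for each $i$. This preserves the joint law, and it changes neither $\mu$ nor the class $\{f:\widetilde\V_{q,r}\le4B\}$. From now on only the exchanges are random.

\emph{Step 2: a chain of sets, for $q<2$.} For $i\ge0$ let
\[
t_i=2^{-i}t,\qquad a_i=\frac1{2(i+1)},\qquad \eta_i=\frac1{4(i+2)^2}.
\]
Then $\eta_i\le a_i$, and $\eta_{i-1}+\eta_i\le a_{i-1}-a_i$ for $i\ge1$. Corollary \ref{cor:entropy} gives an $L_p(\mu)$ cover of $\{\Mf:\widetilde\V_{q,r}\le4B\}$ at radius $\eta_it_i^{1/p}$, with log-cardinality at most
\[
H_i=C_qB^2\Lambda(i+2)^4t_i^{-2/p}.
\]
Given $f$, let $g_i$ be an element of this cover closest to $\Mf$. By Markov's inequality, the set $X_i=\{|\Mf-g_i|>\eta_i\}$ has $\mu(X_i)\le t_i$. Define
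\[
E_0=\{g_0\le\tfrac12\},\qquad E_i=\{g_i\le a_i\}\cup\big(E_{i-1}\cap\{g_i\le1-a_i\}\big).
\]
For every $i\ge0$ we have
\begin{equation}\label{eq:sandwich}
\{g_i\le a_i\}\subseteq E_i\subseteq\{g_i\le1-a_i\}.
\end{equation}
A point of $E_i\setminus E_{i-1}$ has $g_i\le a_i$ and $g_{i-1}>a_{i-1}$. A point of $E_{i-1}\setminus E_i$ has $g_{i-1}\le1-a_{i-1}$ and $g_i>1-a_i$. In both cases $|g_i-g_{i-1}|>\eta_{i-1}+\eta_i$, so the point lies in $X_{i-1}\cup X_i$. Thus
\begin{equation}\label{eq:increment}
\mu(E_i\triangle E_{i-1})\le3t_i.
\end{equation}
Choose $I$ with $t_I<1/(2n)$. Then $X_I$ contains no point of either sample. On those points, \eqref{eq:sandwich} gives $\{\Mf=0\}\subseteq E_I\subseteq\{\Mf\le1\}$. Setting $\chi_0=\one_{E_0}$ and $\chi_i=\one_{E_i}-\one_{E_{i-1}}$, we obtain
\begin{equation}\label{eq:telescope}
P_n'(\Mf=0)-\hat\ell_1(f)\le D\one_{E_I}=\sum_{i=0}^ID\chi_i.
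\end{equation}

\emph{Step 3: bounding the chain.} For a fixed function $\chi$, the variable $nD\chi$ is a sum of independent signs whose squared coefficients total at most $4n\mu(\chi^2)$. By Hoeffding's inequality, $D\chi\le\sqrt{8\mu(\chi^2)h/n}$ except with probability $e^{-h}$.

The function $\chi_i$ is determined by $g_0,\dots,g_i$, so it has at most $e^{(i+1)H_i}$ possible values. Take $h_i=(i+1)(H_i+1)+\log(2/\delta')$. By a union bound, with probability at least $1-\delta'/2$,
\[
D\chi_i\le\sqrt{8\mu(\chi_i^2)h_i/n}\qquad\text{for all $i$ and all $f$.}
\]
For $i\ge1$, \eqref{eq:increment} gives $D\chi_i\le\sqrt{24t_ih_i/n}$. For $i=0$, we use $E_0\subseteq\{\Mf\le1\}\cup X_0$. If $\hat\ell_1(f)\le t$, this gives $P_n(E_0)\le3t$, and hence $\mu(E_0)\le3t+D\chi_0/2$. Solving the resulting quadratic inequality yields
\[
D\chi_0\le\sqrt{24th_0/n}+4h_0/n.
\]
Since $\theta>0$, there is a constant $K_1$ depending only on $q$ such that
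\[
\sum_{i\ge0}\sqrt{\frac{t_ih_i}n}\le C_qBt^\theta\sqrt{\frac\Lambda n}\sum_{i\ge0}(i+2)^{5/2}2^{-i\theta}+C\sqrt{\frac{t\log(e/\delta')}n}\le K_1\Delta_0.
\]
In particular, $h_0/n\le K_1^2\Delta_0^2/t\le K_1^2\Delta_0$. The right side of \eqref{eq:telescope} is therefore at most $(5K_1+4K_1^2)\Delta_0$. This proves \eqref{eq:ghost} for $q<2$, once $K$ is large enough.

\emph{Step 4: the case $q\ge2$.} The ramp loss $R_f=(1-\Mf)_+$ satisfies $\one\{\Mf=0\}\le R_f\le\one\{\Mf\le1\}$. By the bounded differences inequality, $\sup_fDR_f$ exceeds its mean by at most $\sqrt{2\log(2/\delta')/n}$, except with probability $\delta'/2$. Its mean is at most a sum of two Rademacher averages, one for each sample. So it suffices to show, for either sample, that
\begin{equation}\label{eq:rad}
\E\sup_f\sum_i\sigma_iR_f(x^i,y^i)\le CB\kappa,\qquad\text{where }\kappa=n(\Lambda/n)^{1/q}.
\end{equation}
Normalize the inputs as in Appendix \ref{app:margin}. Then $\sum_i|x^i_j|^p\le2n$ and $f_c\in\widetilde V_c\F$, with $\sum_c\widetilde V_c\le4B$. Put $T=(n/\Lambda)^{1/p}$ and $\bar x_j=x_j\one\{|x_j|\le T\}$. Since $p\le2$,
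\[
\sum_i|x^i_j-\bar x^i_j|\le2nT^{1-p}=2\kappa,\qquad \Lambda\sum_i(\bar x^i_j)^2\le2\Lambda nT^{2-p}=2\kappa^2.
\]
By \eqref{eq:lip}, replacing $x^i$ by $\bar x^i$ changes the left side of \eqref{eq:rad} by at most $16B\kappa$. By Lemma \ref{lem:peel}, the variable $Z=\sup_{g\in\F}\sum_i\sigma_ig(\bar x^i)$ has $\E Z^2\le8\kappa^2$. By \eqref{eq:margin} and scalar contraction, it remains to bound the Rademacher sums of $f_y$ and of $f_{(2)}$ on the truncated points.

The first is at most $4B\,\E\max_cZ_c$, where $Z_c=\sup_{g\in\F}\sum_{i:y^i=c}\sigma_ig(\bar x^i)$. Multiply the signs in each class by a further independent sign, which preserves the law of $Z$. By Jensen's inequality and the symmetry of $\F$, the average of $Z$ over these further signs is at least every $Z_c$. Thus $\E\max_cZ_c\le\E Z$.

For the second, the symmetry of $v\mapsto v_{(2)}$ lets us assume $\widetilde V_1\ge\widetilde V_2\ge\cdots$. Maurer's inequality \cite{Maurer} states that, for $\Psi$ that is 1-Lipschitz in the Euclidean norm,
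\[
\E\sup_f\sum_i\sigma_i\Psi(f(\bar x^i))\le\sqrt2\,\E\sup_f\sum_{i,c}\sigma_{ic}f_c(\bar x^i).
\]
Let $Z^{(1)},\dots,Z^{(k)}$ be independent copies of $Z$. By summation by parts, the right side is at most
\[
4\sqrt2B\,\E\max_{l\le k}\frac1l\sum_{c\le l}Z^{(c)}\le8\sqrt2B\,(\E Z^2)^{1/2}.
\]
The last step is Doob's inequality for the reversed martingale of averages. This proves \eqref{eq:rad}, and hence \eqref{eq:ghost}.

\emph{Step 5: all networks and margins.} Apply \eqref{eq:fixed} with $B=2^a$, $t=2^{-b}$ and $\delta'=2^{-a-b-2}\delta$, for all integers $a,b\ge0$. For $q\ge2$, use only $b=0$. The failure probabilities sum to at most $\delta$.

Given $f$ and $\gamma$, we may assume $\ell(f)>0$. Apply the result to $f/\gamma$, choosing $u\le B<2u$ and, for $q<2$, $\ell(f)\le t<2\ell(f)$. We have $\log(e/\delta')\le\log(e/\delta)+a+b+2$. For $q<2$, the inequality $a+b+2\le C_qB^2t^{-2/p}$ bounds the additional term by $C_qBt^\theta/\sqrt n$. For $q\ge2$, the additional term is at most $CB/\sqrt n\le CB(\Lambda/n)^{1/q}$. In both cases it is absorbed by the capacity term. \qed

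\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
As in the lower bounds for voting classifiers \cite{GKLMN,GKL}, the network will err on points that the sample underrepresents. We first construct inputs on which any set of points can be selected cheaply.

\begin{lemma}\label{lem:shatter}
For integers $A,h\ge1$, there are at most $(2A)^42^h$ vectors in $\{\pm1\}^{Ah}$ whose convex hull contains $(3A)^{-1/2}[-1,1]^{Ah}$.
\end{lemma}
\begin{proof}
There is a random vector $e\in\{\pm1\}^A$ with four-wise independent uniform coordinates and at most $(2A)^4$ possible values. To obtain it, evaluate a uniform polynomial of degree at most three at $A$ points of a binary field of size at most $2A$, and apply a nontrivial additive character. Take all vectors $(e_a\varsigma_i)_{a,i}$, where $e$ is a possible value and $\varsigma\in\{\pm1\}^h$.

Any linear form $Y$ in $e$ has $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality gives
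\begin{equation}\label{eq:moments}
\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2},
\end{equation}
so $\E|Y|\ge(\E Y^2/3)^{1/2}$. For every $z\in\R^{Ah}$, it follows that
\[
\max_{e,\varsigma}\sum_{a,i}e_a\varsigma_iz_{ai}\ge\sum_i\E\Big|\sum_ae_az_{ai}\Big|\ge\frac1{\sqrt{3A}}\sum_{a,i}|z_{ai}|.
\]
This compares the support functions of the two convex sets and proves the inclusion.
\end{proof}

\emph{The distribution.} Fix an integer $h\ge1$, a number $\beta\le1/2$ and finitely many integers $A_c\ge1$, indexed by $c\ge2$. Block $c$ consists of $A_ch$ points, each of probability $\beta$. Let $\tau_c=A_ch\beta$, and suppose that $\tau=\sum_c\tau_c\le1$. The remaining mass sits on one further point.

Each block has its own input coordinates. On the block they are given by the vectors of Lemma \ref{lem:shatter}, and elsewhere they vanish. One more coordinate is identically $1$, and any unused coordinates are $0$. This requires
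\begin{equation}\label{eq:dim}
d\ge1+16\cdot2^h\sum_cA_c^4.
\end{equation}
All labels equal $1$.

\emph{The network.} Let $f_1\equiv2$, so that $V_1=2$. For any subset $I_c$ of block $c$, Lemma \ref{lem:shatter} expresses $f_c=4\cdot\one_{I_c}$ as a linear function of the coordinates of that block, with coefficients of $\ell_1$ norm at most $4\sqrt{3A_c}$. All outputs are nonnegative on the support. Appending ReLU layers with identity matrices therefore gives any depth $L$, without changing the outputs there or the matrix $\Pi$. The margin is $-2$ on $\bigcup_cI_c$ and $2$ elsewhere.

Call block $c$ \emph{active} if its sample frequency is at most $256\tau_c$. For an inactive block, take $I_c=\emptyset$ and zero coefficients. For an active block, let $I_c$ consist of its points that occur fewer than $\lambda=n\beta$ times in $S$. With $C_0=1800$, the weights \eqref{eq:weights} give
\begin{equation}\label{eq:cost}
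V_c\le4\sqrt{3A_c}\,(256\tau_c)^{1/p}\le C_0A_c^{1/2+1/p}(h\beta)^{1/p}.
\end{equation}
Clearly $\ell(f)\le\tau$. If $\lambda\le1$, only unseen points are selected, and so $\hat\ell_1(f)=0$.

\emph{The gap.} Let $N\sim\mathrm{Bin}(n,\beta)$ be the count of one point. Put $Y=(\lambda-N)_+$ and $\nu=\min\{\lambda,\sqrt\lambda\}$. Then $\E Y^2\le\nu^2$, and we claim that $\E Y\ge\nu/8$. For $\lambda\le1$, we have $\E Y=\lambda(1-\beta)^n\ge\lambda e^{-2}$. For $\lambda>1$, the variance $v$ of $N$ is at least $\lambda/2$, and its fourth central moment is at most $3v^2+v\le5v^2$. Applying \eqref{eq:moments} to $N-\lambda$ gives $\E Y=\frac12\E|N-\lambda|\ge\frac12\sqrt{\lambda/10}$. This proves the claim.

A block is inactive with probability at most $1/256$. By the Cauchy--Schwarz inequality, that event contributes at most $\nu/16$ to $\E Y$. The gap $\Gamma=\ell(f)-\hat\ell_1(f)$ is the sum of $Y/n$ over the points of active blocks. The blocks contain $\tau/\beta$ points in all, so
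\[
\E\Gamma\ge\frac{\tau\nu}{16\lambda},\qquad \E\Gamma^2\le\Big(\frac{\tau\nu}\lambda\Big)^2.
\]
By the Paley--Zygmund inequality, with probability at least $2^{-10}$,
\begin{equation}\label{eq:gap}
\Gamma\ge\frac\tau{32}\min\{1,\lambda^{-1/2}\}.
\end{equation}

\emph{Part (a).} Choose
\[
h=\lfloor\tfrac12\log_2d\rfloor,\qquad h\beta=t^{2/r}(C_0/U)^2,\qquad A_c=\big\lfloor(U_c/C_0)^r(h\beta)^{-r/p}\big\rfloor.
\]
Then $h\ge\frac14\log d$, $h\beta\le t\le\frac12$ and $A_c\ge1$. By \eqref{eq:cost}, $V_c\le U_c$. Since $1-r/p=r/2$, the total mass before rounding down is $(U/C_0)^r(h\beta)^{r/2}=t$. Hence $t/2\le\tau\le t$. Also $\sum_cA_c\le t/(h\beta)\le U^2/(C_0^2t)$, so $d\ge(U/t)^{16}$ implies \eqref{eq:dim}. Finally, for $c_0\le1/(2C_0)$,
\[
\frac t{\sqrt\lambda}=\frac U{C_0}\,t^\theta\sqrt{\frac hn}\ge\Delta.
\]
The gap bound now follows from \eqref{eq:gap}. Moreover, $t\le\Delta$ forces $\lambda\le1$.

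\emph{Part (b).} Keep the inputs of part (a), where now $\lambda\le1$. Label each point of block $c$ by $1$ or $c$ according to independent fair coins, and let $I_c$ be the set of points labelled $c$. The network above, with these sets $I_c$, has margin $2$ everywhere on the support. It satisfies $\E V_c^p\le U_c^p$, because $\E w_j^p=\tau_c$ for the coordinates of block $c$.

On a block point absent from $S$, any algorithm errs with probability at least $1/2$ over the coins. The expected mass of such points is at least $e^{-2}\tau$. The average error over labellings is thus at least $t/(4e^2)\ge t/30$, and some labelling has at least this error.

\emph{Part (c).} Take $\beta=1/n$ and $h=\min\{n,\lfloor\frac12\log_2d\rfloor\}$. Use
\[
R=\big\lfloor\min\{(U/C_0)(n/h)^{1/p},\ n/h\}\big\rfloor\ge1
\]
blocks, each with $A_c=1$. Condition \eqref{eq:dim} holds because $d\ge(17n)^2$. Add the functions of all blocks to form a single second output. Their supports are disjoint, so the margins are unchanged. By \eqref{eq:cost}, $V_2\le RC_0(h/n)^{1/p}\le U$. We have $\lambda=1$ and
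\[
1\ge\tau=Rh/n\ge\tfrac12\min\big\{1,\,(U/C_0)(h/n)^{1/q}\big\}.
\]
The claim follows from \eqref{eq:gap} when $c_0$ is small enough. \qed

\section{Additional results mentioned in the main text}

\subsection{The peeling bound}\label{app:peel}
We recall the argument of \cite{GRS,BK19} for Lemma \ref{lem:peel}. By positive homogeneity, a network in $\F$ can be rescaled, from the first layer to the last, so that the incoming weights of every unit have $\ell_1$ norm at most $1$. The contraction inequality \cite[(4.20)]{LT} states that
\[
\E\exp\Big(\lambda\sup_{z\in T}\sum_i\sigma_i\phi(z_i)\Big)\le\E\exp\Big(\lambda\sup_{z\in T}\sum_i\sigma_iz_i\Big)
\]
for bounded $T\subseteq\R^m$ and $\lambda>0$. Passing to a symmetric convex hull multiplies this expectation by at most $2$.

Put $s^2=\max_j\sum_i(x^i_j)^2$. Removing the $L-1$ hidden layers and summing over the $2d$ signed inputs gives $\E e^{\lambda Z}\le2^Ld\,e^{\lambda^2s^2/2}$. Hence $\P(Z>z)\le2^Ld\,e^{-z^2/(2s^2)}$. Since $Z\ge0$, integration gives $\E Z^2\le2s^2(1+\log(2^Ld))\le4\Lambda s^2$.

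\subsection{Both moments are needed}\label{app:weights}
Let $x=(1,e_i)\in\R^{1+N}$, where $e_i$ is a uniformly random standard basis vector. Let $k=2$, with label always $1$, and write $x_0$ for the constant coordinate. Call a coordinate $j\ge1$ \emph{seen} if it is nonzero somewhere on $S$.

\emph{Empirical moments alone.} Take $N=2n$, $f_1=2x_0$ and $f_2=3\sum_{j\text{ unseen}}x_j$. With purely empirical weights the variation is $2$. However, $\hat\ell_1(f)=0$ and $\ell(f)\ge1/2$ for every sample.

\emph{Population moments alone.} Take $N=\lceil2n^p\rceil$, $f_1=3\sum_{j\text{ seen}}x_j$ and $f_2=x_0$. With population weights the variation is at most $1+3nN^{-1/p}\le4$. Again $\hat\ell_1(f)=0$ and $\ell(f)\ge1/2$ for every sample.

For fixed $q$, both examples have $\log d=O(\log n)$. Hence neither choice of weights supports \eqref{eq:old} or Theorem \ref{thm:main} as a statement uniform over networks.

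\end{document}
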